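# A Linearizing Method without Branching for Sums of a Fixed Number of Linear Ratios with Randomly Perturbed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single convex relaxation, built without knowledge of the coefficients, solves the sum of linear ratios problem for most coefficient vectors. The number of ratios is fixed, and the feasible polytope is arbitrary. The ratios are assumed to determine the denominators in a Lipschitz manner, which can always be arranged by also perturbing the constant terms of the numerators. For fixed conditioning, noise density and failure probability, a linear program attains accuracy $\varepsilon$, and its size is that of the polytope times a polynomial in $\log(1/\varepsilon)$. A semidefinite version is polynomial in those three parameters as well. By contrast, a linear relaxation that is accurate for all coefficients and all linear terms may need $\varepsilon^{-\Omega(1)}$ inequalities, even with two ratios. The method extends to convex domains, to ratio constraints with a randomly shifted right-hand side, and to randomly perturbed quadratic programs of fixed rank.

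## 1. Introduction

We study the problem

$$
(\mathrm{SLRC}):\quad v^*=\min_{x\in D}f(x),\qquad f(x)=c^Tx+\sum_{j=1}^p\delta_jH_j(x),\qquad H_j=\frac{t_j}{s_j}. \tag{1}
$$

Here $D\subset\mathbb R^n$ is a nonempty polytope given by $m$ inequalities, the functions $t_j,s_j$ are affine, and the coefficients $\delta_j$ have arbitrary signs. The number $p$ is fixed, while $m$ and $n$ are not. We write $|\cdot|$ for the maximum norm and take logarithms to base 2. For some $\kappa\ge1$ we assume:

- **(A1)** $1/\kappa\le s_j\le1$ and $0\le t_j\le s_j$ on $D$.
- **(A2)** $|s(x)-s(x')|\le\kappa|H(x)-H(x')|$ for all $x,x'\in D$.

Condition (A1) is a normalization. If no denominator vanishes on $D$, it is obtained by changing signs, adding a multiple of $s_j$ to $t_j$, and scaling. Condition (A2) holds once the $p$ ratios $1/(\kappa s_j)$ are appended to the list. Perturbing their coefficients amounts to perturbing the constant terms of the original numerators.

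The problem arises in pricing, clustering and portfolio selection [1]. It is NP-hard already for one ratio and a linear term [2].

The usual solution method is branch and bound. Jiao and Chen [1] enclose each ratio between two affine functions that do not depend on $\delta$, and they subdivide the domain until the enclosures are accurate. Their aim is a linearization tight enough to keep the tree small. Near a nondegenerate minimizer, second-order bounds leave only boundedly many boxes of each size [3], but those boxes depend on the minimizer. For positive terms there are approximation schemes polynomial in $1/\varepsilon$ [4, 5]. Kelner and Nikolova [6] gave a smoothed analysis of low-rank quasi-concave minimization over integral polytopes.

Other work seeks strong relaxations directly. He, Liu and Tawarmalani [7] relate convex hulls of fractional terms to those of polynomial terms. Ben-Tal and Nemirovski [8] linearize second-order cones at a cost logarithmic in the accuracy. For nonconvex quadratic terms, logarithmic size is available when integer variables are kept [9]. Binary expansions also give linear programs of size polynomial in $1/\varepsilon$ under a treewidth assumption [10]. The Lasserre hierarchy converges finitely for generic data [11], although that result does not bound the level. It converges rapidly for unconstrained trigonometric polynomials under local optimality conditions [12]. We know of no earlier convex relaxation of (1) that is independent of the coefficients, has size polylogarithmic in $1/\varepsilon$ uniformly in $D$, and is accurate for most coefficients.

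Our purpose is to construct one. Let the $\delta_j\in[-1,1]$ be independent with densities at most $\phi$, let $\eta$ be the permitted failure probability, and put $\Theta=2\kappa\phi/\eta$. With $N=O(\log(\Theta/\varepsilon))$, we enlarge the description of $D$ by a factor of at most

$$
N^{C(1+\log\Theta/\log\log N)}\quad\text{(linear version)},\qquad (N\Theta)^C\quad\text{(semidefinite version)}, \tag{2}
$$

where $C$ depends only on $p$. For every $c$, with probability at least $1-\eta$, either relaxation gives a lower bound and a feasible point whose values differ by at most $p\varepsilon$. For fixed $\Theta$, both factors are polynomial in $\log(1/\varepsilon)$.

We use the multiplication scheme of Sherali and Adams [13] and its semidefinite counterpart [14], with a new choice of multipliers. They depend on short hash values of the binary digits of $H(x)$ and $s(x)$. One small family of such multipliers can imitate the branching tree around every possible minimizer. The difficulty is that a relaxed solution need not be a probability distribution, so the rarity of hash collisions must follow from the constraints of the relaxation itself.

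Several ideas are borrowed. Locating a first differing digit by hashing comes from communication complexity [15]. Our hash family uses the line-by-line argument of the sum-check protocol [16], and related arguments against locally consistent strategies appear in [17]. Error reduction by expander walks is classical [18]. Conditioning a relaxed solution to reduce its variance is the rounding principle of [19].

Section 2 constructs the relaxations and estimates their error. Section 3 gives the algorithm and its guarantee. Section 4 contains an example showing that exceptional coefficients are unavoidable for small linear relaxations. Extensions and concluding remarks occupy Sections 5 and 6.

## 2. Lifted Linearizing Method

### 2.1. The relaxation

Let $P$ be a polytope and let $z:P\to[0,1]^k$ be affine. Suppose that affine functions $w_{ab}$ are given for some pairs of indices $a,b\le k$. Put

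$$
\Delta(u)=\max_{(a,b)}|w_{ab}(u)-z_a(u)z_b(u)|,\qquad P_0=\{u\in P:\Delta(u)=0\}.
$$

For (SLRC) we take

$$
u=(x,y),\quad P=D\times[0,1]^p,\quad k=2p,\quad z(u)=(y,s(x)),\quad w_{j,p+j}(u)=t_j(x). \tag{3}
$$

Then $P_0$ is the graph of $H$. Constants in $O(\cdot)$ may depend on $k$.

Fix an integer $N\ge16$ and a number $\gamma\in(0,1]$, and set

$$
h=2^{-N},\qquad \rho=\gamma/4000,\qquad K=\lceil\log_4(1/\rho)\rceil .
$$

A *digit string* is $\beta=(\beta_1,\dots,\beta_N)$ with $\beta_j\in\{0,1\}^k$. Its value is $\hat z=\sum_j2^{-j}\beta_j$. Every $u\in P_0$ has a digit string satisfying

$$
0\le z_a(u)-\hat z_a\le h,\qquad 0\le w_{ab}(u)-\hat z_a\hat z_b\le2h. \tag{4}
$$

A *feature* is an $\mathbb F_2$-linear map of $\beta\in\mathbb F_2^{kN}$. We shall specify a list of features, which always includes every block of at most $K+3$ consecutive digits. The list defines two kinds of cones of real functions of $\beta$.

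- The *linear cone of order $r$* consists of sums of nonnegative functions, each depending on at most $r$ features.
- The *square cone of order $r$* consists of sums of squares of functions in the linear span of that cone.

The second cone contains the first. For either kind, orders add under multiplication and are unchanged by addition.

We write $\psi\preceq\psi'$ when $\psi'-\psi$ lies in the chosen kind of cone, with order bounded by an absolute constant. In particular, every true inequality involving boundedly many features holds in the sense of $\preceq$. Our derivations use long sums, but they multiply such inequalities only a bounded number of times. Hence one absolute order suffices throughout. Let $\mathcal K$ be the cone of that order.

The unknowns of the relaxation are two linear maps. The first is a real functional $\mu$ on the span of the functions $\psi$, $\psi\hat z_a$ and $\psi\hat z_a\hat z_b$ with $\psi\in\mathcal K$. The second is a vector-valued map $\xi$ on the span of $\mathcal K$. For an affine function $\ell(u)=\ell_0+\ell_1^Tu$, write $\ell[\psi]=\ell_0\mu(\psi)+\ell_1^T\xi(\psi)$. We require $\mu(1)=1$ and, for all $\psi\in\mathcal K$,

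$$
\begin{aligned}
&\mu(\psi)\ge0,\qquad \ell[\psi]\ge0\ \text{ for each defining inequality }\ell\ge0\text{ of }P,\\
&0\le z_a[\psi]-\mu(\psi\hat z_a)\le h\mu(\psi),\\
&0\le w_{ab}[\psi]-\mu(\psi\hat z_a\hat z_b)\le2h\mu(\psi).
\end{aligned} \tag{5}
$$

Let $\mathcal R$ be the set of the resulting points $\xi(1)$. If $(u,\beta)$ satisfies (4), then $\mu(\psi)=\psi(\beta)$ and $\xi(\psi)=\psi(\beta)u$ satisfy (5). Therefore

$$
\operatorname{conv}P_0\subseteq\mathcal R\subseteq P .
$$

The system is explicit. Since features are linear, the indicators of their values have explicit expansions in the characters of $\mathbb F_2^{kN}$. We take the values of $\mu$ and $\xi$ on the characters that occur as variables. For the linear cone, it suffices to impose (5) on these indicators. For the square cone, each inequality in (5) is one linear matrix inequality.

Let $S$ bound the number of indicators and characters used. Each variable of (4) and of $P$ then has at most $S$ copies. Each inequality becomes at most $S$ linear inequalities, or one matrix inequality of order at most $S$. If there are at most $F$ features, each with at most $F$ values, then $S\le(NF)^{O(1)}$.

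### 2.2. Hash families

Let $\beta^{(i)}$ be $\beta$ with all digits after the $i$th replaced by zero. We call such a string a *prefix of length $i$*.

Let $\Phi_\sigma$ be a finite family of $\mathbb F_2$-linear maps, and let $\mathbb E_\sigma$ denote the uniform average. The family has *certified error* $\rho_0$ if, for every $i$, every fixed prefix $Y$ of length $i$, and every bit position $t$,

$$
\Gamma_t\cdot\mathbb E_\sigma\mathbf 1[\Phi_\sigma(\Gamma)=0]\preceq\rho_0,\qquad\text{where }\Gamma=\beta^{(i)}+Y\pmod2. \tag{6}
$$

Put $L=\lceil\sqrt{\log N}\rceil$ and $d=\lceil\log_L(kN)\rceil$. Both are $O(\log N/\log\log N)$.

**Lemma 1.**

*(i) Let $q\ge L$ be a power of two. For the linear cone there is a family of $q^d$ maps into $\mathbb F_q$ with certified error $dL/q$. It requires at most $(N+1)dq^{d-1}$ further features, each with at most $q^L$ values.*

*(ii) For the square cone and any $\rho_0\in(0,1)$, there is a family with certified error $\rho_0$. The number of further features and their numbers of values are at most $(N/\rho_0)^{O(1)}$.*

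*In both cases each $\Phi_\sigma(\beta^{(i)})$ depends on one feature.*

*Proof.* (i) Choose a set $A\subseteq\mathbb F_q$ of size $L$, and identify the bit positions with distinct points of $A^d$. Extend a string $\Gamma$ by zero to $A^d$. Let $\widetilde\Gamma$ be its interpolating polynomial of degree less than $L$ in each variable, and put $\Phi_\sigma(\Gamma)=\widetilde\Gamma(\sigma)$ for $\sigma\in\mathbb F_q^d$. As features, take the restrictions of the polynomials $\widetilde{\beta^{(i)}}$ to axis-parallel lines.

For the position $t=(t_1,\dots,t_d)$, define

$$
n_l=\mathbf 1[\widetilde\Gamma(\sigma_1,\dots,\sigma_l,t_{l+1},\dots,t_d)\ne0].
$$

Then $n_0=\Gamma_t$. The inequality $n_0(1-n_l)\le n_0(1-n_{l-1})+n_{l-1}(1-n_l)$ involves three features. Summing it gives

$$
n_0(1-n_d)\preceq\sum_{l=1}^dn_{l-1}(1-n_l).
$$

Fix $\sigma_1,\dots,\sigma_{l-1}$. The average of $n_{l-1}(1-n_l)$ over $\sigma_l$ depends only on the restriction to one line. It is at most $L/q$, because a nonzero restriction has fewer than $L$ roots. This bound involves one feature, so it holds in the sense of $\preceq$. Averaging over $\sigma$ proves (6).

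(ii) Apply (i) with $q$ a power of four satisfying $32dL\le q<128dL$. Let $\iota=(\sigma,\Pi)$, where $\Pi$ ranges over all $\mathbb F_2$-linear maps $\mathbb F_q\to\mathbb F_2^5$. Put $v_\iota=\mathbf 1[\Pi\widetilde\Gamma(\sigma)=0]$, and denote averages over $\iota$ by a bar. Then

$$
\bar v=\tfrac1{32}+\tfrac{31}{32}\,\mathbb E_\sigma\mathbf 1[\widetilde\Gamma(\sigma)=0].
$$

Multiplying the conclusion of (i) by $\Gamma_t$ gives $\Gamma_t\bar v\preceq\Gamma_t/16$.

The number of indices is $q^{d+5}=N^{O(1)}$, a perfect square. On every square number of vertices there is an explicit 8-regular graph whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [18, Theorem 8.2]. Its twelfth power has a symmetric transition matrix $M$ whose nontrivial eigenvalues have modulus at most $1/4$.

Let $r=\lceil\log(1/\rho_0)\rceil$. A member of the new family lists the values $\Pi\widetilde\Gamma(\sigma)$ along a walk with $r$ vertices in this graph. As further features, take these lists for all $\beta^{(i)}$ and all walks with at most $r$ vertices. The size bounds follow.

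Define $U_0(\iota)=1$ and $U_{l+1}(\iota)=v_\iota(MU_l)(\iota)$. For $l\le r$, each $U_l(\iota)$ is an average of functions of one feature. The collision probability in (6) is $\bar U_r$.

Write $\|U\|^2$ for the mean square over $\iota$, and put $V=MU_l-\bar U_l$. We have the identity

$$
2v_\iota\bar U_l^2+2V(\iota)^2-U_{l+1}(\iota)^2=v_\iota(\bar U_l-V(\iota))^2+2(1-v_\iota)V(\iota)^2 .
$$

The expressions $\|U_l\|^2/16-\|V\|^2$ and $\|U_l\|^2-\bar U_l^2$ are positive semidefinite quadratic forms in $U_l$, so they are sums of squares. Consequently

$$
\Gamma_t\|U_{l+1}\|^2\preceq2\Gamma_t\bar v\,\bar U_l^2+2\Gamma_t\|V\|^2\preceq\tfrac14\Gamma_t\|U_l\|^2 .
$$

The order of this inequality does not depend on $l$. A weighted sum over $l$ gives $\Gamma_t\|U_r\|^2\preceq4^{-r}\Gamma_t$. Since $2\bar U_r\preceq2^r\|U_r\|^2+2^{-r}$, we obtain $\Gamma_t\bar U_r\preceq2^{-r}\le\rho_0$. ∎

### 2.3. Locating weights

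Fix a center $z^\circ\in[0,1]^k$, with a digit string $\beta^\circ$ whose value lies below $z^\circ$ by at most $h$ in each coordinate. The center is used only in the analysis.

Let $Z_j=\sum_{l\le j}2^{j-l}\beta_l\in\mathbb Z^k$, and define $Z_j^\circ$ in the same way. Let $e_j\in\{-4,\dots,3\}^k$ be the residue of $Z_j-Z_j^\circ$ modulo 8, and put

$$
X_j=\mathbf 1[\,|e_j|\ge2\,].
$$

Both depend only on *window $j$*, the digits $\beta_{j-2},\beta_{j-1},\beta_j$. Digits with nonpositive index are zero, so $e_0=0$ and $X_0=0$.

The first index $j$ with $X_j=1$ gives the scale $2^{-j}$ of the distance from the center. The next lemma locates that index approximately within the cone.

**Lemma 2.** *For each kind of cone there is a list of features, depending only on $k,N,\gamma$, with*

$$
S\le N^{O(1+\log(1/\gamma)/\log\log N)}\ \ \text{(linear cone)},\qquad S\le(N/\gamma)^{O(1)}\ \ \text{(square cone)}, \tag{7}
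$$

*such that every center admits functions $\Omega_1,\dots,\Omega_{N+1}\succeq0$ satisfying*

$$
\sum_{i=1}^{N+1}\Omega_i=1,\qquad \Omega_j(1-X_j)=0,\qquad X_j\sum_{i>j}\Omega_i\preceq\rho X_j\qquad(1\le j\le N). \tag{8}
$$

*Proof.* Let $\mathcal N_i$ be the set of prefixes of length $i$ whose integer vector is within distance 1 of $Z_i^\circ$. Truncating a member of $\mathcal N_i$ to length $j$ gives a member of $\mathcal N_j$. Distinct members of $\mathcal N_i$ differ in window $i$. If $\beta$ agrees in window $i$ with a member of $\mathcal N_i$, then $X_i=0$.

Take a hash family with certified error $\rho_0$. For fixed $\sigma$, the *record at $i$* of $\beta$ is the pair formed by window $i$ and $\Phi_\sigma(\beta^{(i)})$. Two strings *match at $i$* if their records there are equal. Let $T_i$ indicate that $\beta$ matches some $Y\in\mathcal N_i$ at $i$. Such a $Y$ is unique. We have $T_0=1$ and $X_iT_i=0$, and we need two further facts.

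**(a)** *If $\beta$ matches $Y\in\mathcal N_{i-1}$ at $i-1$ and $X_i=0$, then the extension of $Y$ by $\beta_i$ belongs to $\mathcal N_i$ and matches $\beta$ at $i$.*

The records agree by linearity of $\Phi_\sigma$. The integer vector of the extension differs from $Z_i^\circ$ by a vector in $[-3,3]^k$ that is congruent to $e_i$ modulo 8. This difference therefore equals $e_i$, and $|e_i|\le1$.

**(b)** *If $j\le i$, then $X_j\mathbb E_\sigma T_i\preceq\rho_0X_j$.*

Fix $Y\in\mathcal N_i$ and a value of window $j$ for which $X_j=1$. This value differs from $Y$ at some position $t$. Multiply (6) by the indicator that window $j$ has this value and window $i$ agrees with $Y$. On that event $\Gamma_t=1$. The indicators are disjoint, depend on the same two windows, and sum to at most $X_j$. Adding the inequalities proves (b).

*The square cone.* Use Lemma 1(ii) with $\rho_0=\rho/N^2$, which gives the second bound in (7). Put $A_i=T_{i-1}X_i$ for $1\le i\le N$. Then

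$$
\Big(1-\sum_iA_i\Big)^2=1-\sum_iA_i+2\sum_{j<i}A_jA_i,\qquad A_jA_i\preceq X_jT_{i-1}.
$$

By (b), $\mathbb E_\sigma\sum_iA_i\preceq1+\rho$. Define $\Omega_i=\mathbb E_\sigma A_i/(1+\rho)$ for $i\le N$, and let $\Omega_{N+1}=1-\sum_{i\le N}\Omega_i$. These functions lie in the cone and satisfy the first two conditions in (8).

By (a), $T_{i-1}-T_i\preceq A_i$. Summing over $i\le j$ and multiplying by $X_j$ gives $X_j\preceq X_j\sum_{i\le j}A_i$. Hence

$$
X_j\sum_{i>j}\Omega_i\preceq\Big(1-\frac1{1+\rho}\Big)X_j\preceq\rho X_j .
$$

*The linear cone.* Let $q$ be the least power of two that is at least $\max\{8^k,3d^2L^2/\rho\}$. Use Lemma 1(i), so that $\rho_0=dL/q$. Encode each record linearly as two elements of $\mathbb F_q$.

Form a tree of integer intervals with root $(0,N]$. An interval of length $\lambda>1$ is split into $\min\{L,\lambda\}$ nearly equal parts. The leaves are the intervals $(i-1,i]$, and the depth is at most $d$.

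Fix $\sigma$. For $j<i$, let $C_{ji}$ indicate that a single $Y\in\mathcal N_i$ matches $\beta$ at both $j$ and $i$. Matching prefixes are unique, so $C_{ji}=C_{ii'}=1$ implies $C_{ji'}=1$. For $J=(j,i]$, put

$$
I_J=T_j(1-C_{ji}).
$$

This function depends only on the records at the endpoints of $J$. At the root it equals $1-T_N$. At the leaf $(i-1,i]$ it is at most $X_i$, by (a).

Let $J$ have division points $i_0<i_1<\cdots$, including its endpoints, and children $J_l=(i_{l-1},i_l]$. When $I_{J_l}=1$, let $Y\in\mathcal N_{i_{l-1}}$ be the prefix that matches $\beta$ at $i_{l-1}$. Let $Q_l$ indicate that $I_{J_l}=1$ and that $Y$ matches $\beta$ at all of $i_0,\dots,i_{l-1}$.

Suppose $I_J=1$. Then $Q_l=1$ exactly when $l$ is the least index with $C_{i_{l-1}i_l}=0$. Such an index exists by transitivity, so $\sum_lQ_l=1$.

A product of the $Q_l$ along a path would involve too many records, so we compress each comparison. Regard the records at $i_0,\dots,i_{l-1}$ as the coefficients of a polynomial of degree less than $2L$. Call its value at $\tau\in\mathbb F_q$ their *fingerprint*. Define $\widetilde Q_l$ as $I_{J_l}$ times the fraction of $\tau$ for which $\beta$ and $Y$ have equal fingerprints. Then $Q_l\le\widetilde Q_l\le Q_l+2L/q$. With $\nu=2L^2/q$, this gives

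$$
1\le\sum_l\widetilde Q_l\le1+\nu\qquad\text{whenever }I_J=1. \tag{9}
$$

Define weights on the tree by

$$
W_{(0,N]}=1-T_N,\qquad W_{J_l}=\frac{W_J\widetilde Q_l}{1+\nu},\qquad R_J=W_J-\sum_lW_{J_l},
$$

where $R_J$ is defined for internal nodes only. Add two types of features to the list.

- For each $\sigma$ and each internal node, take the tuple of records at its division points.
- For each $\sigma$, each node $J$, and each choice of one $\tau$ per edge of the path to $J$, take the endpoint records and fingerprints along that path.

Each $W_J$ is an average of nonnegative functions of one feature of the second type, so $W_J\succeq0$. Since $W_J=W_JI_J$, we have

$$
R_J=W_J\cdot I_J\Big(1-\frac{\sum_l\widetilde Q_l}{1+\nu}\Big).
$$

The second factor depends on one feature of the first type, and it lies in $[0,\nu]$ by (9). Thus $0\preceq R_J\preceq\nu W_J$.

It follows by addition that the weights at any one depth have sum $\preceq1$, and that the leaf weights below $J$ have sum $\preceq W_J$. In particular, $\sum_JR_J\preceq d\nu$. Put

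$$
\Omega_i=\mathbb E_\sigma W_{(i-1,i]}\quad(i\le N),\qquad \Omega_{N+1}=\mathbb E_\sigma\Big(T_N+\sum_JR_J\Big).
$$

These functions lie in the cone and satisfy the first two conditions in (8).

For the third condition, consider the path to the leaf $(j-1,j]$. The leaves to its right lie below at most $d(L-1)$ right siblings of nodes on that path. Each such sibling $J=(i,i']$ has $i\ge j$ and $W_J=W_JT_i\preceq T_i$. Applying (b) to these terms and to $T_N$ gives

$$
X_j\sum_{i>j}\Omega_i\preceq(dL\rho_0+d\nu)X_j\preceq\frac{3d^2L^2}{q}X_j\preceq\rho X_j .
$$

There are at most $N^{O(1)}q^{2d}$ features. Apart from the digit blocks, each consists of $O(d+L)$ field elements. Since $\log q=O(\log\log N+\log(1/\gamma))$, the first bound in (7) follows. ∎

### 2.4. The linearization error

From now on, $\mathcal R$ is built from either list in Lemma 2. The next theorem bounds its error by a small fraction of the mean square distance from any prescribed center.

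**Theorem 3.** *For every $u\in\mathcal R$ and every $z^\circ\in[0,1]^k$, there is a finite convex combination $u=\sum_v\pi_vu_v$ of points $u_v\in P$ such that*

$$
\sum_v\pi_v\Delta(u_v)\le\gamma\sum_v\pi_v|z(u_v)-z^\circ|^2+3\cdot2^{-N}. \tag{10}
$$

*Proof.* Let $(\mu,\xi)$ satisfy (5) with $\xi(1)=u$, and take the weights of Lemma 2 for $z^\circ$.

*The decomposition.* For $i\le N$, put $i'=\min\{i+K,N\}$. Split $\Omega_i$ according to the values of $\beta_{i-2},\dots,\beta_{i'}$. Values with $X_i=0$ give the zero function by (8), and we discard them. Together with $\Omega_{N+1}$, we obtain functions $\omega_v\succeq0$ that sum to 1. Write $i=i(v)$ for the index from which $\omega_v$ came.

Put $\pi_v=\mu(\omega_v)$. If $\pi_v=0$, then (5) and the boundedness of $P$ give $\xi(\omega_v)=0$, and we omit $v$. Otherwise let $u_v=\xi(\omega_v)/\pi_v$. Then $u_v\in P$ and $u=\sum_v\pi_vu_v$. We write $\mu_v(\psi)=\mu(\omega_v\psi)/\pi_v$.

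*Reference points.* Define

$$
g_j=2e_{j-1}+\beta_j-\beta_j^\circ-e_j .
$$

This vector depends on four consecutive digits. Its entries are multiples of 8 lying in $[-12,11]$. They lie in $[-6,7]$ if $X_{j-1}=0$. Hence $|g_j|\le8X_{j-1}$, and in particular $g_1=0$. Telescoping gives

$$
\sum_{j\le i}2^{-j}(\beta_j-\beta_j^\circ)=2^{-i}e_i+\sum_{j\le i}2^{-j}g_j\qquad(i\le N). \tag{11}
$$

For $i=i(v)\le N$, the vector

$$
z^v=\sum_{j\le i}2^{-j}\beta_j^\circ+2^{-i}e_i+\sum_{i<j\le i'}2^{-j}\beta_j
$$

is constant on the support of $\omega_v$. Both the last sum and $z^\circ-\sum_{j\le i}2^{-j}\beta_j^\circ$ lie in $[0,2^{-i}]^k$. Since $|e_i|\ge2$,

$$
|z^v-z^\circ|\ge2^{-i}. \tag{12}
$$

Put $\tau_v=2^{-i-K}$ in this case. For $i=N+1$, put $z^v=\sum_j2^{-j}\beta_j^\circ$ and $\tau_v=4h$.

By (11), on the support of $\omega_v$ we have

$$
\hat z-z^v=\sum_{1\le j<\min\{i,N\}}2^{-j-1}g_{j+1}+\text{remainder}. \tag{13}
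$$

The remainder is $\sum_{j>i'}2^{-j}\beta_j$ if $i\le N$, and $he_N$ otherwise. In both cases it is a sum of functions of one feature whose maximum norms add up to at most $\tau_v$.

*Moment bounds.* Let $p_j=\mu_v(X_j)\in[0,1]$, and put

$$
\theta_v=\sum_{j<i}4^{-j}p_j,\qquad \zeta_v=96\theta_v+2\tau_v^2 .
$$

Summing a geometric series gives

$$
\Big(\sum_{j<i}2^{-j}p_j\Big)^2\le\sum_{j,j'<i}2^{-j-j'}p_{\min\{j,j'\}}\le3\theta_v. \tag{14}
$$

The $j$th term of (13) is bounded by $4\cdot2^{-j}X_j$. A product of coordinates of terms $j$ and $j'$ is bounded by $16\cdot2^{-j-j'}X_{\min\{j,j'\}}$. Each such bound, and each corresponding bound involving a remainder term, concerns at most two features. We may therefore apply $\mu_v$ term by term. With $\bar z=\mu_v(\hat z)$, this yields

$$
|\bar z-z^v|\le4\sum_{j<i}2^{-j}p_j+\tau_v,
$$

$$
\big|\mu_v\big((\hat z_a-z_a^v)(\hat z_b-z_b^v)\big)\big|\le48\theta_v+8\tau_v\sum_{j<i}2^{-j}p_j+\tau_v^2 .
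$$

By (14), the square of the first bound is at most $\zeta_v$, and so is the second bound. Hence $|\mu_v(\hat z_a\hat z_b)-\bar z_a\bar z_b|\le2\zeta_v$.

We have $\bar z\in[0,1]^k$, and (5) gives $0\le z(u_v)-\bar z\le h$. Thus both $z_a(u_v)z_b(u_v)-\bar z_a\bar z_b$ and $w_{ab}(u_v)-\mu_v(\hat z_a\hat z_b)$ lie in $[0,2h]$. Together with (12), we obtain

$$
\Delta(u_v)\le2\zeta_v+2h,\qquad 4^{-i}\le3\big(|z(u_v)-z^\circ|^2+h^2+\zeta_v\big), \tag{15}
$$

where the second inequality is for $i\le N$.

*Summation.* Put

$$
G=\sum_{i\le N}4^{-i}\mu(\Omega_i),\qquad V=\sum_v\pi_v|z(u_v)-z^\circ|^2,\qquad \Xi=\sum_v\pi_v\zeta_v .
$$

By (8), $\mu(X_j)\le\sum_{i\le j}\mu(\Omega_i)+\rho\mu(X_j)$. Hence $\sum_j4^{-j}\mu(X_j)\le3G$. Using (8) again,

$$
\sum_v\pi_v\theta_v=\sum_j4^{-j}\mu\Big(X_j\sum_{i>j}\Omega_i\Big)\le3\rho G .
$$

Since $4^{-K}\le\rho$, it follows that $\Xi\le290\rho G+32h^2$. On the other hand, (15) gives $G\le3(V+h^2+\Xi)$. As $870\rho\le\gamma/4\le1/4$, these two inequalities imply $\Xi\le\gamma V/3+44h^2$. Finally, by (15),

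$$
\sum_v\pi_v\Delta(u_v)\le2\Xi+2h\le\gamma V+3h. \qquad ∎
$$

## 3. Algorithm and Its Accuracy

Let $\varepsilon,\eta\in(0,1)$ and $\phi\ge1$ be given.

*Step 1.* Set

$$
\alpha=\frac{\eta}{4p\phi},\qquad \Lambda=p,\qquad \gamma=\frac{\alpha}{8\kappa^3\Lambda},\qquad N=\max\Big\{16,\Big\lceil\log\frac{200\kappa^3\Lambda}{\alpha\varepsilon^2}\Big\rceil\Big\}. \tag{16}
$$

*Step 2.* Build $\mathcal R$ for the data (3), using either cone. This step uses neither $c$ nor $\delta$.

*Step 3.* Minimize $c^Tx+\delta^Ty$ over $\mathcal R$. The optimal value $LB$ is always a lower bound on $v^*$. If the solution satisfies $|y-H(x)|\le\varepsilon$, return $x$ with the certificate

$$
LB\le v^*\le f(x)\le LB+\varepsilon\sum_j|\delta_j|.
$$

Otherwise return only $LB$.

To analyze the final test, we use the one-dimensional maximal inequality. For a finite measure $\nu$ on $\mathbb R$, the points that lie in some interval $I$ with $\nu(I)>\lambda\operatorname{length}(I)$ form a set of measure at most $2\nu(\mathbb R)/\lambda$. The following consequence is a quantitative form of the familiar fact that a generic linear perturbation produces quadratic growth.

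**Lemma 4.** *Let $D$ be nonempty and compact, and let $f_0:D\to\mathbb R$ and $H:D\to[0,1]^p$ be continuous. Let $\delta_1,\dots,\delta_p$ be independent with densities at most $\phi$, and let $\alpha>0$. With probability at least $1-4p\phi\alpha$, every minimizer $x^*$ of $f=f_0+\delta^TH$ satisfies*

$$
f(x)\ge f(x^*)+\alpha|H(x)-H(x^*)|^2\qquad(x\in D). \tag{17}
$$

*Proof.* Fix all coefficients except $\delta_j=t$, and let $F(t)$ be the minimum value. The function $F$ is concave with slopes in $[0,1]$, so the measure $-F''$ has mass at most 1.

Apply the maximal inequality with $\lambda=1/(2\alpha)$. Outside a set of measure $4\alpha$, the function $F$ is differentiable at $t$ and

$$
F(t+r)\ge F(t)+rF'(t)-\frac{r^2}{4\alpha}\qquad(r\in\mathbb R).
$$

At such a point, $H_j(x^*)=F'(t)$ for every minimizer $x^*$. Since $f(x)+rH_j(x)\ge F(t+r)$,

$$
f(x)-f(x^*)\ge\max_r\Big\{-r\big(H_j(x)-H_j(x^*)\big)-\frac{r^2}{4\alpha}\Big\}=\alpha\big(H_j(x)-H_j(x^*)\big)^2 .
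$$

A union bound over $j$ completes the proof. ∎

**Theorem 5.** *Fix $p$ and assume (A1) and (A2). The relaxations of Step 2 have $O((n+p)S)$ variables. The linear version has $O((m+p)S)$ inequalities, and the semidefinite version has $O(m+p)$ matrix inequalities of order at most $S$. In each case $S$ is bounded as in (2).*

*Let $c$ be arbitrary, and let $\delta_1,\dots,\delta_p\in[-1,1]$ be independent with densities at most $\phi$. With probability at least $1-\eta$, every $(x,y)\in\mathcal R$ with $c^Tx+\delta^Ty\le v^*$ satisfies*

$$
|y-H(x)|\le\varepsilon,\qquad f(x)\le v^*+p\varepsilon .
$$

*In particular, $v^*-p\varepsilon\le LB\le v^*$. These conclusions hold deterministically whenever $\delta\in[-1,1]^p$ and some minimizer satisfies (17) with the $\alpha$ of (16).*

*Proof.* The size bounds follow from (7) and (16). By Lemma 4, it suffices to prove the deterministic statement.

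Let $x^*$ satisfy (17), and put $H^*=H(x^*)$. Take $(x,y)\in\mathcal R$ with objective value at most $v^*$. Apply Theorem 3 with center $z^\circ=(H^*,s(x^*))$, and write $u_v=(x_v,y_v)$. Define

$$
V_0=\sum_v\pi_v|H(x_v)-H^*|^2,\qquad E_0=\sum_v\pi_v|y_v-H(x_v)| .
$$

By (A1), $|y_v-H(x_v)|\le\min\{1,\kappa\Delta(u_v)\}$. By (A2),

$$
|z(u_v)-z^\circ|^2\le2\kappa^2|H(x_v)-H^*|^2+2|y_v-H(x_v)| .
$$

Thus (10) gives $E_0\le\kappa\gamma(2\kappa^2V_0+2E_0)+3\kappa h$. Since $\kappa\gamma\le1/4$,

$$
E_0\le4\kappa^3\gamma V_0+6\kappa h=\frac{\alpha}{2\Lambda}V_0+6\kappa h. \tag{18}
$$

On the other hand, (17) gives

$$
v^*\ge\sum_v\pi_v(c^Tx_v+\delta^Ty_v)\ge v^*+\alpha V_0-\Lambda E_0. \tag{19}
$$

Combining (18) and (19), we find

$$
E_0\le12\kappa h,\qquad V_0\le12\kappa\Lambda h/\alpha .
$$

Each $H_j(x)$ is the average of the values $H_j(x_v)$ with weights $\pi_vs_j(x_v)/s_j(x)\le\kappa\pi_v$. Hence $|H(x)-H^*|\le\kappa\sqrt{V_0}$. Also $|y-H^*|\le E_0+\sqrt{V_0}$. The choice of $N$ now gives

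$$
|y-H(x)|\le E_0+2\kappa\sqrt{V_0}\le0.06\,\varepsilon+0.5\,\varepsilon\le\varepsilon .
$$

Since $x\in D$, we have $v^*\le f(x)\le c^Tx+\delta^Ty+p\varepsilon$. This proves the remaining claims. ∎

## 4. An Example

The following instances show that a small linear relaxation cannot be accurate for all $c$ and all $\delta$. They combine an encoding of the type used by Matsui [2] with a theorem of Braun, Fiorini, Pokutta and Steurer [20].

That theorem concerns nonnegative matrices indexed by pairs of subsets of $\{1,\dots,r\}$. If the entries equal 2 on disjoint pairs and 1 on pairs with exactly one common element, then the nonnegative rank is $2^{\Omega(r)}$.

**Example 1.** Let $x$ consist of variables $u_i\in[0,1]$ and $U_{ij}=U_{ji}$, for $i,j\le r$. Define $D$ by $U_{ii}=u_i$ and

$$
\max\{0,u_i+u_j-1\}\le U_{ij}\le\min\{u_i,u_j\}.
$$

Put

$$
a=\sum_i4^{-i}u_i,\qquad b=\sum_{i,j}4^{-i-j}U_{ij},\qquad H_1=\frac{a+b}{1+a},\qquad H_2=\frac1{1+a}.
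$$

After all numerators and denominators are multiplied by $3/4$, conditions (A1) and (A2) hold with $\kappa=4/3$.

The constraints imply $|U_{ij}-u_iu_j|\le u_i(1-u_i)$. Let $\Sigma=\sum_iu_i(1-u_i)$. Charging each off-diagonal term to its smaller index gives

$$
b-a^2\ge\frac13\sum_i16^{-i}u_i(1-u_i),\qquad H_1-a=\frac{b-a^2}{1+a}\ge\frac{16^{-r}}4\Sigma .
$$

For $A\subseteq\{1,\dots,r\}$, the same estimate gives

$$
\ell_A:=1-2\sum_{i\in A}u_i+\sum_{i,j\in A}U_{ij}\ge\Big(1-\sum_{i\in A}u_i\Big)^2-r\Sigma\ge-r\Sigma .
$$

With $\varepsilon=16^{-r}/(4r)$, every objective $H_1-a+\varepsilon\ell_A$ is therefore nonnegative on $D$.

Suppose that a lifted linear relaxation of the graph of $H$ has error at most $\varepsilon$ for all these objectives. Then $y_1-a+\varepsilon\ell_A+\varepsilon\ge0$ is valid on it. Consider the graph point where $u$ is the indicator vector of a set $B$ and $U=uu^T$. The slack of this inequality there is

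$$
\varepsilon\big((1-\#(A\cap B))^2+1\big).
$$

By Farkas' lemma, the nonnegative rank of this matrix exceeds the number of inequalities by at most one. The relaxation thus has $2^{\Omega(r)}=\varepsilon^{-\Omega(1)}$ inequalities.

The polytope $D$ has only $O(\log^2(1/\varepsilon))$ inequalities. For fixed $\phi$ and $\eta$, Theorem 5 therefore gives one linear relaxation of polylogarithmic size that, for every linear term, is accurate with probability at least $1-\eta$.

## 5. Some Extensions

**Convex domains.** Let $D$ be any nonempty compact convex set. Use the linear cone, and replace the inequalities for $P$ in (5) by $\xi(\psi)\in\mu(\psi)P$ for each generating indicator $\psi$. The result is a convex program with at most $S$ scaled copies of $P$. The proofs of Theorems 3 and 5 apply without change, so the same accuracy guarantee holds.

**Sum of ratios constraints.** As in [1, Section 5], consider

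$$
v^*=\min\Big\{\delta^TH(x):\ x\in D,\ \ \sum_{j=1}^p\delta_{ij}H_j(x)\le B_i+r\ \ (i\in I)\Big\}. \tag{20}
$$

Here $I$ is any finite set, $|\delta_{ij}|\le1$, and $r$ is a common shift of the right-hand sides. Add the inequalities $\sum_j\delta_{ij}y_j\le B_i+r$ to $P$.

**Theorem 6.** *Assume (A1) and (A2), let $\delta$ be distributed as in Theorem 5, and let $r$ be independent of $\delta$ with density at most $\phi$. Define $\gamma$ and $N$ by (16), using*

$$
\alpha=\frac{\eta}{8p\phi},\qquad M=\frac{4p\phi}{\eta},\qquad \Lambda=p(1+M).
$$

*For fixed $p$, the bounds (2) remain valid. With probability at least $1-\eta$, either (20) is infeasible or both of the following hold.*

- *Every $(x,y)\in\mathcal R$ with $\delta^Ty\le v^*$ satisfies $|y-H(x)|\le\varepsilon$. Thus $x$ violates each ratio constraint by at most $p\varepsilon$ and has objective value at most $v^*+p\varepsilon$.*
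- *The lower bound satisfies $v^*-\Lambda\varepsilon\le LB\le v^*$.*

*Proof.* Let $\operatorname{viol}(x)\ge0$ be the largest violation of a ratio constraint at $x$. For fixed $\delta$, the optimal value $v^*(r)$ is nonincreasing and right-continuous where it is finite. Its total variation there is at most $p$.

By the maximal inequality, all feasible shifts outside a set of measure $2p/M$ satisfy $v^*(r+r')\ge v^*(r)-Mr'$ for every $r'\ge0$. For these shifts,

$$
\min_{x\in D}\{\delta^TH(x)+M\operatorname{viol}(x)\}=v^* . \tag{21}
$$

The excluded event has probability at most $\eta/2$.

Next fix $r$, and apply Lemma 4 with $f_0=M\operatorname{viol}$. Outside another event of probability at most $\eta/2$, the penalized function satisfies (17).

Every point $(x_v,y_v)\in P$ has $\operatorname{viol}(x_v)\le p|y_v-H(x_v)|$. Hence (19) holds with $c=0$ and the new $\Lambda$, and the proof of Theorem 5 gives $|y-H(x)|\le\varepsilon$. Finally, (21) gives $v^*\le\delta^Ty+\Lambda\varepsilon$. ∎

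**Quadratic programs of fixed rank.** The same relaxation applies to indefinite quadratic objectives, including sums of a fixed number of products of affine functions.

**Corollary 7.** *Fix $k$. Let $z:D\to[0,1]^k$ be affine, and let*

$$
f(x)=c^Tx+\delta^Tz(x)+\sum_{a,b}q_{ab}z_a(x)z_b(x),\qquad \sum_{a,b}|q_{ab}|\le1 .
$$

*There are linear and semidefinite relaxations, with feasible sets independent of $c$, $q$ and $\delta$, that satisfy (2) with $\Theta=2\phi/\eta$. For every $c$ and $q$, if the entries of $\delta$ are independent with densities at most $\phi$, the error of the lower bound is at most $\varepsilon$ with probability at least $1-\eta$.*

*Proof.* Take $P=D\times[0,1]^{k\times k}$, with new variables $w_{ab}$ replacing the products. Put $\gamma=\alpha=\eta/(4k\phi)$, and let $N\ge16$ be least with $3h\le\varepsilon$. Apply Lemma 4 with $z$ in place of $H$, and then Theorem 3 with center $z(x^*)$.

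The linearized objective at $u_v$ is at least $f(x_v)-\Delta(u_v)$. With $V=\sum_v\pi_v|z(x_v)-z(x^*)|^2$, its average is at least $f(x^*)+\alpha V-\gamma V-3h\ge f(x^*)-\varepsilon$. ∎

## 6. Concluding Remarks

For a fixed number of ratios satisfying (A1) and (A2), one relaxation can be built before the coefficients are known and solves the problem to the prescribed accuracy for most of them. Its lower bound is always valid, and its accuracy can be checked from the solution. The guarantee is uniform over the feasible domain and requires no constraint qualification.

The exponents in (2) are large and have not been optimized, and we make no claim of practical efficiency. Two questions remain open. The first is whether the linear version, like the semidefinite one, can be made polynomial in $\Theta$. The second is whether (A2) can be removed when only the original $p$ coefficients are perturbed.

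## References

[1] H. Jiao and Y. Chen, "A new linearizing method for sum of linear ratios problem with coefficients," research article, published 26 March 2014.

[2] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[3] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *Journal of Global Optimization*, vol. 5, pp. 253–265, 1994.

[4] D. Depetrini and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming*, vol. 128, pp. 437–443, 2011.

[5] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

[6] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," in *Proceedings of FOCS*, 2007.

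[7] T. He, S. Liu, and M. Tawarmalani, "Convexification techniques for fractional programs," arXiv:2310.08424.

[8] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, pp. 193–205, 2001.

[9] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *Journal of Global Optimization*, vol. 84, pp. 869–912, 2022.

[10] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM Journal on Optimization*, vol. 28, pp. 1121–1150, 2018.

[11] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Mathematical Programming*, vol. 146, pp. 97–121, 2014.

[12] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM Journal on Optimization*, vol. 33, 2023.

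[13] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics*, vol. 3, pp. 411–430, 1990.

[14] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, pp. 796–817, 2001.

[15] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, vol. 1, pp. 301–315, 1993.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, pp. 859–868, 1992.

[17] Y. T. Kalai, R. Raz, and R. D. Rothblum, "How to delegate computations: the power of no-signaling proofs," in *Proceedings of STOC*, 2014.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, pp. 439–561, 2006.

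[19] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proceedings of FOCS*, 2011.

[20] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Mathematics of Operations Research*, vol. 40, pp. 756–772, 2015.
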